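\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,a4wide}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tot}[1]{^{(#1)}}
\newcommand{\DD}{\Delta^n_i}
\newcommand{\snt}{\sum_{i=1}^{\lfloor nt\rfloor}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks

\title{Necessary and sufficient conditions for the weak and strong laws of large numbers in bivariate Brownian semistationary processes}
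\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scaled realised covariation of a bivariate Brownian semistationary process with adapted stochastic volatility and correlation. For continuous non-increasing kernels we find an explicit sequence $m_n$ such that the weak law of large numbers holds if and only if $m_n\to\infty$, and the strong law holds if and only if $m_n/\log n\to\infty$. It follows that the weak law holds for all such kernels in $L^p(0,1)$ exactly when $p\ge(3+\sqrt5)/2$, and the strong law exactly when $p>(3+\sqrt5)/2$. We also treat arbitrary square integrable kernels and, for regularly varying kernels, give a feasible and strongly consistent estimator of the correlation process.
\end{abstract}

\section{Introduction}

This article determines when the realised covariation of two Brownian semistationary processes is a consistent estimator of their integrated covariance.

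For two semimartingales, the sum of the products of their increments always converges in probability to the quadratic covariation. For processes of the form
\[
X_t\tot j=\int_{-\infty}^t g\tot j(t-s)\sigma_s\tot j\,dW_s\tot j,\qquad d[W\tot1,W\tot2]_s=\rho_s\,ds,
\]
the sum has to be rescaled. The main result of \citet[Theorem 3.8]{GV17} states that, with $\Delta_n=1/n$ and a scaling factor $c(\Delta_n)$ determined by the kernels,
\begin{equation}\label{intro}
\frac{\Delta_n}{c(\Delta_n)}\snt\DD X\tot1\DD X\tot2\longrightarrow\int_0^t\sigma_s\tot1\sigma_s\tot2\rho_s\,ds
\end{equation}
uniformly on compacts in probability (u.c.p.). They assume that the kernels are decreasing, that the variograms and cross-variograms satisfy several regular variation conditions, and that $\sigma\tot1,\sigma\tot2,\rho$ are H\"older continuous and independent of the driving noise.

We keep the monotonicity, drop the other three assumptions, and characterise both the weak and the strong form of \eqref{intro}. Both are governed by
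\begin{equation}\label{mn}
m_n:=\frac{n\left(\int_0^{1/n}g\tot1(x)g\tot2(x)\,dx\right)^2}{\int_0^{1/n}g\tot1(x)^2\,dx\,\int_0^{1/n}g\tot2(x)^2\,dx}.
\end{equation}
The weak law holds for all admissible coefficients if and only if $m_n\to\infty$, and the strong law if and only if $m_n/\log n\to\infty$. In the setting of \citet{GV17} the sequence $m_n$ is of order $n$, so their convergence is in fact almost sure. For equal kernels $m_n=n$, so the obstruction is a bivariate phenomenon. It does occur, even for completely monotone kernels, and we find the exact amount of integrability which excludes it.

The univariate weak law goes back to \citet{BNS09} and \citet{BCP11}. In the multivariate case, \citet{GV19} and \citet{PV19} prove weak laws and central limit theorems for constant correlation, and \citet{LPV23} treat semicovariances. These articles assume regular variation, or the decay of the correlations between increments. Laws of large numbers based on the concentration measure of the kernel were obtained for ambit fields with independent volatility by \citet{BG11} and \citet{P14}. Our treatment of non-monotone kernels borrows their idea that concentration decorrelates the increments.

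For Gaussian processes, almost sure convergence of quadratic variations is classical. \citet{KG75} deduce it from the inequality of \citet{HW71}, and \citet{V19} gives a general criterion for convergence in probability and a sufficient logarithmic condition for almost sure convergence. Our sufficiency proof follows the same route, with adapted integrands. In that literature the logarithm is shown to be sharp by means of specially designed partitions, see \citet{FV74}. Here the partitions are prescribed and necessity has to be proved for every pair of kernels. We do this by a determinant inequality which separates the statistics at distinct prime sampling frequencies. To our knowledge, neither the criteria in terms of \eqref{mn} nor a strong version of \eqref{intro} has appeared before.

Section \ref{S2} describes the model and Section \ref{S3} states the results. Section \ref{S4} concludes. The proofs are given in Section \ref{S5}, and the classical facts they rely on are stated in Appendix \ref{A}.

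\section{The setting}\label{S2}

Let $(\Omega,\mathscr F,(\mathscr F_t)_{t\in\R},\Prob)$ satisfy the usual conditions. It carries two independent adapted Brownian measures $W\tot1,\tilde W$ on $\R$, whose increments after time $t$ are jointly independent of $\mathscr F_t$. By a \emph{kernel} we mean a non-zero real function $g\in L^2(\R)$ which vanishes on $(-\infty,0]$. Norms and inner products without a subscript are those of $L^2$.

\begin{definition}[Bivariate Brownian semistationary process]
Let $g\tot1,g\tot2$ be kernels. Let $\sigma\tot1,\sigma\tot2,\rho$ be progressively measurable, with $|\rho|\le1$ and $\int_{-\infty}^t(g\tot j(t-s)\sigma\tot j_s)^2ds<\infty$ a.s.\ for each $t\ge0$. We put $dW_s\tot2=\rho_s\,dW_s\tot1+\sqrt{1-\rho_s^2}\,d\tilde W_s$ and
\[
X_t\tot j=\int_{-\infty}^tg\tot j(t-s)\sigma_s\tot j\,dW_s\tot j,\qquad t\ge0,\quad j\in\{1,2\}.
\]
\end{definition}

\subsection{Admissible coefficients}

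The coefficients $(\sigma\tot1,\sigma\tot2,\rho)$ are called \emph{admissible} if they satisfy the following assumption.

\begin{assumption}\label{adm}
The paths of $\sigma\tot1,\sigma\tot2,\rho$ are locally bounded and continuous at Lebesgue almost every point. For each $j$, at least one of the following holds:
\begin{enumerate}
\item[(a)] $\sup_{s\le0}|\sigma_s\tot j|<\infty$ a.s.;
\item[(b)] for some $b>0$, the kernel $g\tot j$ is locally absolutely continuous on $[b,\infty)$ and
\[
\int_0^T\!\!\int_{-\infty}^{-b}\big((g\tot j)'(t-s)\,\sigma_s\tot j\big)^2\,ds\,dt<\infty\quad\text{a.s.\ for every }T>0.
\]
\end{enumerate}
\end{assumption}

Thus c\`adl\`ag paths are allowed, and the coefficients may depend on $W\tot1$ and $\tilde W$. If $((g\tot j)')^2$ is non-increasing on $[b,\infty)$, then (b) follows from $\int_b^\infty((g\tot j)'(x)\sigma\tot j_{-x})^2dx<\infty$, which is the tail condition used in the proof of \citet[Theorem 3.8]{GV17}. An independent correlation process, as in that article, becomes adapted once it is added to every $\mathscr F_t$.

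\subsection{Realised covariation and scaling factors}

Write $\Delta_n=1/n$, $\DD X=X_{i\Delta_n}-X_{(i-1)\Delta_n}$ and
\[
\phi_n\tot j(x)=g\tot j(x)-g\tot j(x-\Delta_n),\qquad c(\Delta_n)=\langle\phi_n\tot1,\phi_n\tot2\rangle,\qquad\tau_n\tot j=\|\phi_n\tot j\|>0.
\]
When $c(\Delta_n)\ne0$, we say that the \emph{weak law} holds if, for every $T>0$,
\begin{equation}\label{law}
\sup_{t\le T}\Bigg|\frac{\Delta_n}{c(\Delta_n)}\snt\DD X\tot1\DD X\tot2-\int_0^t\sigma_s\tot1\sigma_s\tot2\rho_s\,ds\Bigg|\longrightarrow0
\end{equation}
in probability as $n\to\infty$. We say that the \emph{strong law} holds if \eqref{law} holds almost surely.

\section{Results}\label{S3}

\subsection{Scenario 1: Non-increasing kernels}

\begin{assumption}\label{mono}
The kernels $g\tot1,g\tot2$ are continuous and non-increasing on $(0,\infty)$.
\end{assumption}

Such kernels are nonnegative, are positive near zero and tend to zero at infinity. In particular $c(\Delta_n)>0$. We write $I_{jl}(x)=\int_0^xg\tot j(u)g\tot l(u)\,du$.

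\begin{theorem}[Weak and strong laws of large numbers]\label{main}
Suppose that Assumption \ref{mono} holds, and define $m_n$ by \eqref{mn}.
\begin{enumerate}
\item[(i)] The weak law holds for all admissible coefficients if and only if $m_n\to\infty$.
\item[(ii)] The strong law holds for all admissible coefficients if and only if $m_n/\log n\to\infty$.
\end{enumerate}
In both parts the condition is already necessary for $\sigma\tot1\equiv\sigma\tot2\equiv1$, $\rho\equiv0$.
\end{theorem}

\begin{example}\label{rv}
One of the assumptions of \citet{GV17} is that $I_{jj}$ is regularly varying at zero with index $2\delta\tot j+1>0$. By Theorem \ref{mdt}, $xg\tot j(x)^2\sim(2\delta\tot j+1)I_{jj}(x)$. Since $I_{12}(x)\ge xg\tot1(x)g\tot2(x)$, we get
\[
\liminf_{n\to\infty}m_n/n\ge(2\delta\tot1+1)(2\delta\tot2+1)>0.
\]
Hence the strong law holds, and their conditions on the cross-variograms and on $c$ are not needed. If $g\tot1=g\tot2$, then $m_n=n$ and the strong law holds under Assumption \ref{mono} alone.
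\end{example}

The next result shows that the weak law can fail, and that it can hold while the strong law fails.

\begin{theorem}[Sharp integrability thresholds]\label{Lp}
Let $p,q\in(2,\infty)$. Consider all pairs of kernels which satisfy Assumption \ref{mono} with $g\tot1\in L^p(0,1)$ and $g\tot2\in L^q(0,1)$.
\begin{enumerate}
\item[(i)] The weak law holds for all these pairs and all admissible coefficients if and only if $(p-1)(q-1)\ge\max(p,q)$.
\item[(ii)] The strong law holds for all these pairs and all admissible coefficients if and only if $(p-1)(q-1)>\max(p,q)$.
\end{enumerate}
The counterexamples can be chosen completely monotone. For $p=q$ the critical exponent is $(3+\sqrt5)/2$.
\end{theorem}

\subsection{Scenario 2: Arbitrary kernels}

Without monotonicity $c(\Delta_n)$ may vanish. We therefore scale by $\tau_n\tot1\tau_n\tot2$, as \citet{GV19} do. With $\kappa_n=c(\Delta_n)/(\tau_n\tot1\tau_n\tot2)\in[-1,1]$, the law of large numbers for the whole realised covariance matrix reads: for all $T>0$ and $j\in\{1,2\}$,
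\begin{equation}\label{matrix}
\begin{split}
&\sup_{t\le T}\Bigg|\Delta_n\snt\frac{\DD X\tot1\DD X\tot2}{\tau_n\tot1\tau_n\tot2}-\kappa_n\int_0^t\sigma_s\tot1\sigma_s\tot2\rho_s\,ds\Bigg|\to0,\\
&\sup_{t\le T}\Bigg|\Delta_n\snt\bigg(\frac{\DD X\tot j}{\tau_n\tot j}\bigg)^2-\int_0^t(\sigma_s\tot j)^2\,ds\Bigg|\to0.
\end{split}
\end{equation}
If $\liminf|\kappa_n|>0$, the first line is equivalent to \eqref{law}. Define the concentration measures and the correlations
\[
\pi_n\tot j(dx)=\frac{\phi_n\tot j(x)^2}{(\tau_n\tot j)^2}\,dx,\qquad r_n\tot j(k)=\frac{\langle\phi_n\tot j,\phi_n\tot j(\cdot+k\Delta_n)\rangle}{(\tau_n\tot j)^2},
\]
and let
\[
d_n=\inf\{\epsilon>0:\ \pi_n\tot j((\epsilon,\infty))\le\epsilon\text{ for }j=1,2\}.
\]
Thus $d_n\to0$ means that both concentration measures converge weakly to the unit mass at zero.

\begin{theorem}\label{general}
Let $g\tot1,g\tot2$ be arbitrary kernels.
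\begin{enumerate}
\item[(i)] The convergence \eqref{matrix} holds in probability for all admissible coefficients if and only if $d_n\to0$.
\item[(ii)] It holds almost surely for all admissible coefficients if $d_n\log n\to0$, or if $d_n\to0$ and
\begin{equation}\label{corr}
\frac{(\log n)^2}{n}\sum_{0\le k\le nT}r_n\tot j(k)^2\to0\qquad\text{for all }T>0,\ j\in\{1,2\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The customary hypotheses for the weak law are $d_n\to0$ and a regular variation condition which yields $|r_n\tot j(k)|\le Ck^{-\eta}$ for some $\eta>0$, see \citet[Section 2.3]{LPV23}. They imply \eqref{corr}, and so they give almost sure convergence. This covers the Gamma kernels $x^\delta e^{-\lambda x}$ with $0<|\delta|<\frac12$.
\end{remark}

\subsection{A feasible estimator of the correlation}

\citet{GV17} point out that \eqref{intro} is infeasible, because $c(\Delta_n)$ depends on the unknown kernels. In their setting our estimates remove this difficulty. We localise the correlation ratio of \citet{PV19} and correct it with a change-of-frequency estimator of $\delta\tot j$, of the kind studied by \citet{CHPP13}.

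For $\delta\in(-\frac12,0)$ let $\psi_\delta(y)=y^\delta1_{\{y>0\}}-(y-1)^\delta1_{\{y>1\}}$, and put
\[
\kappa(\delta,\delta')=\frac{\langle\psi_\delta,\psi_{\delta'}\rangle}{\|\psi_\delta\|\,\|\psi_{\delta'}\|},\qquad
\hat\delta_n\tot j=-\frac12\log_2\frac{\sum_{i=1}^{2n}(\Delta_i^{2n}X\tot j)^2}{\sum_{i=1}^n(\DD X\tot j)^2}.
\]
Let $\hat\kappa_n=\kappa(\hat\delta_n\tot1,\hat\delta_n\tot2)$ when this is defined, and $\hat\kappa_n=1$ otherwise. With $0/0=0$, set
\[
\hat\rho_n(s)=\frac1{\hat\kappa_n}\,\frac{\sum_i\DD X\tot1\DD X\tot2}{\big(\sum_i(\DD X\tot1)^2\sum_i(\DD X\tot2)^2\big)^{1/2}},
\]
where the sums run over $\lfloor ns\rfloor<i\le\lfloor ns\rfloor+\lfloor n^{3/4}\rfloor$.

\begin{corollary}\label{feasible}
Suppose that Assumptions \ref{adm} and \ref{mono} hold, that $\sigma\tot1,\sigma\tot2>0$, and that each $I_{jj}$ is regularly varying at zero with index $2\delta\tot j+1\in(0,1)$. Then $\int_0^T|\hat\rho_n(s)-\rho_s|\,ds\to0$ almost surely, for every $T>0$.
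\end{corollary}

\section{Conclusion}\label{S4}

For continuous non-increasing kernels, the consistency of the scaled realised covariation is now completely characterised, both in probability and almost surely. The sequence $m_n$ acts as an effective sample size. It is of order $n$ for regularly varying kernels, and it can collapse when the two kernels carry their $L^2$ mass at different scales below the mesh. For arbitrary kernels we have characterised the weak law for the realised covariance matrix, but our conditions for the strong law are only sufficient. An exact almost sure criterion in that generality remains open.

\section{Proofs}\label{S5}

\subsection{Notation and preliminary estimates}

In this subsection the kernels are arbitrary and the coefficients are admissible. We use only that $W\tot1,W\tot2$ are Brownian measures with $d[W\tot1,W\tot2]_s=\rho_s\,ds$. The estimates therefore also apply to the pairs $(X\tot j,X\tot j)$, with $\rho\equiv1$.

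Without loss of generality $T$ is a positive integer. Constants $C,c_0,c_1,c_2$ are positive and do not depend on $n$. Put $e_i\tot j(s)=e_{n,i}\tot j(s)=\phi_n\tot j(i\Delta_n-s)$ and
\[
\beta_n\tot j=\sup\bigg\{\Big\|\sum_{i=1}^{nT}x_i|e_i\tot j|\Big\|:\ \sum_ix_i^2\le1\bigg\}.
\]
The sum $\sum_{i=1}^ne_i\tot j(s)=g\tot j(1-s)-g\tot j(-s)$ does not depend on $n$. Its norm $\gamma_j$ is positive, because a non-zero function in $L^2(\R)$ is not periodic. Hence
\begin{equation}\label{gamma}
0<\gamma_j\le\min\big(n\tau_n\tot j,\ \sqrt n\,\beta_n\tot j\big).
\end{equation}

Let $\bar\sigma\tot j=\sigma\tot j$ in case (a) of Assumption \ref{adm}, and $\bar\sigma\tot j=\sigma\tot j1_{[-b,\infty)}$ otherwise. Define $Y\tot j$ as $X\tot j$ with $\bar\sigma\tot j$ in place of $\sigma\tot j$, and put $Z\tot j=X\tot j-Y\tot j$ and $a=\bar\sigma\tot1\bar\sigma\tot2\rho$. We decompose
\begin{equation}\label{decomp}
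\snt\DD X\tot1\DD X\tot2=A_n(t)+Q_n(t)+R_n(t),
\end{equation}
where
\[
A_n(t)=\snt\int e_i\tot1(s)e_i\tot2(s)a_s\,ds,\qquad Q_n(t)=\snt\DD Y\tot1\DD Y\tot2-A_n(t),
\]
and $R_n$ collects the three sums which involve $Z\tot1$ or $Z\tot2$.

The variable $L=\max_j\sup_{s\le T}|\bar\sigma_s\tot j|$ is a.s.\ finite. Truncating $\bar\sigma\tot j$ at level $\ell$ leaves all the variables $\DD Y\tot j$, $i\le nT$, unchanged a.s.\ on $\{L\le\ell\}$. When we prove bounds of the form $O_\Prob(\cdot)$, or $O(\cdot)$ a.s., for functionals of $Y\tot1,Y\tot2$, we may thus assume after rescaling that $|\bar\sigma\tot j|\le1$.

\subsubsection{The terms $A_n$ and $R_n$}

The first lemma is a uniform version of the concentration argument of \citet{BNS09} and \citet{GV17}.

\begin{lemma}\label{lemA}
There are $\omega_n\to0$ a.s.\ such that, for all $\epsilon\in(0,1)$,
\[
\sup_{t\le T}\Big|\Delta_nA_n(t)-c(\Delta_n)\int_0^ta_s\,ds\Big|\le(\omega_n+2\epsilon L^2)\int_0^\infty|\phi_n\tot1\phi_n\tot2|\,dx+2TL^2\int_\epsilon^\infty|\phi_n\tot1\phi_n\tot2|\,dx.
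\]
\end{lemma}

\begin{proof}
We have $\Delta_nA_n(t)=\int_0^\infty\phi_n\tot1(x)\phi_n\tot2(x)F_n(t,x)\,dx$, where $F_n(t,x)=\Delta_n\snt a_{i\Delta_n-x}$. For every $x\ge0$, $|F_n(t,x)-\int_0^ta_s\,ds|\le2TL^2$. For $x\le\epsilon$ we compare $F_n(t,x)$ with $\int_{-x}^{\lfloor nt\rfloor\Delta_n-x}a_s\,ds$. This gives $|F_n(t,x)-\int_0^ta_s\,ds|\le\omega_n+2\epsilon L^2$, with
\[
\omega_n=\Delta_nL^2+\int_{-1}^T\ \sup_{s\le u\le(s+\Delta_n)\wedge T}|a_u-a_s|\,ds.
\]
Since $a$ is bounded and almost everywhere continuous, $\omega_n\to0$ by dominated convergence.
\end{proof}

\begin{lemma}\label{lemR}
The variable $\sup_{t\le T}|R_n(t)|$ is $O_\Prob(\tau_n\tot1+\tau_n\tot2)$, and it is $O\big((\tau_n\tot1+\tau_n\tot2)\sqrt{\log n}\big)$ a.s.
\end{lemma}

\begin{proof}
In case (a), $Z\tot j=0$. In case (b), the $L^2(0,T)$-valued stochastic integral
\[
\dot Z\tot j=\int_{-\infty}^{-b}(g\tot j)'(\cdot-s)\sigma_s\tot j\,dW_s\tot j
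\]
is well defined. Bounded linear functionals commute with it, so $\DD Z\tot j=\int_{(i-1)\Delta_n}^{i\Delta_n}\dot Z\tot j(t)\,dt$ a.s. It follows that $\sum_{i\le nT}(\DD Z\tot j)^2\le\Delta_n\|\dot Z\tot j\|^2$.

Now let $|\bar\sigma\tot j|\le1$. By the It\^o isometry, $\sum_{i\le nT}(\DD Y\tot j)^2=O_\Prob(n(\tau_n\tot j)^2)$. The exponential martingale inequality gives $\Prob(|\DD Y\tot j|>\tau_n\tot j\sqrt{6\log n})\le2n^{-3}$. By the Borel--Cantelli lemma, the same sum is $O(n(\tau_n\tot j)^2\log n)$ a.s. We conclude by applying the Cauchy--Schwarz inequality to the three sums in $R_n$, noting that $\Delta_n\le C\tau_n\tot j$ by \eqref{gamma}.
\end{proof}

\subsubsection{The term $Q_n$}

For $J\subset\{1,\dots,nT\}$ let
\[
Q_J=\sum_{i\in J}\Big(\DD Y\tot1\DD Y\tot2-\int e_i\tot1e_i\tot2a\,ds\Big),\qquad K_J(s,u)=\sum_{i\in J}e_i\tot1(s)e_i\tot2(u).
\]
We identify a function in $L^2(\R^2)$ with its integral operator. The definition of $\beta_n\tot j$ gives
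\begin{equation}\label{norms}
\|K_J\|\le\sqrt{|J|}\,\beta_n\tot1\tau_n\tot2,\qquad\|k\|_\op\le\beta_n\tot1\beta_n\tot2\quad\text{whenever }|k|\le|K_J|.
\end{equation}
For the first bound, integrate $\|K_J(\cdot,u)\|^2\le(\beta_n\tot1)^2\sum_{i\in J}e_i\tot2(u)^2$ over $u$. For the second, $|k|$ is dominated by the kernel of $\Phi_1\Phi_2^*$, where $\Phi_jx=\sum_{i\in J}x_i|e_i\tot j|$.

We need an auxiliary bound of Hanson--Wright type. Its proof combines It\^o's formula with the Gaussian linearisation used by \citet{HKZ12}.

\begin{lemma}\label{exp}
Let $|\bar\sigma\tot j|\le1$, $H=\|K_J\|$ and $D=\min(H,\beta_n\tot1\beta_n\tot2)$. Then
\[
\Prob\big(|Q_J|>9H\sqrt x+54Dx\big)\le2e^{-x},\qquad x>0.
\]
\end{lemma}

\begin{proof}
Put $dM\tot j=\bar\sigma\tot jdW\tot j$. By It\^o's product formula, $Q_J=\int U\,dM\tot1+\int U'\,dM\tot2$, where
\[
U_s=\int_{-\infty}^sK_J(s,u)\,dM_u\tot2,\qquad U'_s=\int_{-\infty}^sK_J(u,s)\,dM_u\tot1.
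\]
We may assume $H>0$. Let $k(s,u)=K_J(s,u)1_{\{u<s\}}$, so that $\|k\|\le H$ and $\|k\|_\op\le D$. For deterministic $f\in L^2(\R)$, the stochastic Fubini theorem gives $\langle U,f\rangle=\int k^*f\,dM\tot2$. Hence $\E e^{\langle U,f\rangle}\le e^{\|k^*f\|^2/2}$.

Let $(f_l)$ be an orthonormal basis of eigenvectors of $kk^*$. The eigenvalues satisfy $\mu_l\le D^2$ and $\sum\mu_l\le H^2$. Take independent standard normal variables $\zeta_l$, independent of $U$. For $0\le z\le1/(4D^2)$,
\[
\E e^{z\sum_{l\le m}\langle U,f_l\rangle^2}=\E e^{\sqrt{2z}\,\langle U,\sum_{l\le m}\zeta_lf_l\rangle}\le\E e^{z\sum_{l\le m}\mu_l\zeta_l^2}=\prod_{l\le m}(1-2z\mu_l)^{-1/2}\le e^{2zH^2}.
\]
Letting $m\to\infty$ yields $\E e^{z\|U\|^2}\le e^{2zH^2}$.

The quadratic variation of $\int U\,dM\tot1$ is at most $\|U\|^2$. The Cauchy--Schwarz inequality and the exponential supermartingale therefore give
\[
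\E e^{\lambda\int U\,dM\tot1}\le\big(\E e^{2\lambda^2\|U\|^2}\big)^{1/2}\le e^{2\lambda^2H^2}\qquad\text{if }8\lambda^2D^2\le1.
\]
The same holds for $\int U'\,dM\tot2$. By the Cauchy--Schwarz inequality again, $\E e^{\lambda Q_J}\le e^{8\lambda^2H^2}$ for $|\lambda|\le1/(6D)$. With $\lambda=\min(\sqrt x/H,1/(6D))$, Markov's inequality gives $\Prob(|Q_J|>9x/\lambda)\le2e^{-x}$.
\end{proof}

\begin{proposition}\label{propQ}
We have $\sup_{t\le T}|Q_n(t)|=O_\Prob(\sqrt n\,\beta_n\tot1\tau_n\tot2)$, and
\[
\sup_{t\le T}|Q_n(t)|=O\big(\sqrt{n\log n}\,\beta_n\tot1\tau_n\tot2+\beta_n\tot1\beta_n\tot2\log n\big)\quad\text{a.s.}
\]
\end{proposition}

\begin{proof}
Let $|\bar\sigma\tot j|\le1$. For the almost sure bound, apply Lemma \ref{exp} with $x=3\log n$ to the $nT$ sets $\{1,\dots,k\}$, and use \eqref{norms} and the Borel--Cantelli lemma.

Since $D\le H$, the lemma also gives $\E Q_J^4\le C|J|^2(\beta_n\tot1\tau_n\tot2)^4$. Each set $\{1,\dots,k\}$ is a disjoint union of dyadic blocks, at most one of each length $2^\nu$. There are at most $nT2^{-\nu}$ blocks of that length. Therefore
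\[
\Big(\E\sup_{t\le T}Q_n(t)^4\Big)^{1/4}\le C\beta_n\tot1\tau_n\tot2\sum_{\nu\ge0:\,2^\nu\le nT}\big(nT2^{-\nu}4^\nu\big)^{1/4}\le C\sqrt n\,\beta_n\tot1\tau_n\tot2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\subsubsection{Sufficiency}

\begin{lemma}\label{kernel}
Under Assumption \ref{mono}, for $j,l\in\{1,2\}$,
\[
I_{jl}(\Delta_n)\le\langle\phi_n\tot j,\phi_n\tot l\rangle\le2I_{jl}(\Delta_n),\qquad(\beta_n\tot j)^2\le4I_{jj}(\Delta_n),\qquad nI_{jl}(\Delta_n)\ge I_{jl}(1)>0.
\]
Moreover $\phi_n\tot1\phi_n\tot2\ge0$, and $\int_\epsilon^\infty\phi_n\tot1\phi_n\tot2\,dx=o(c(\Delta_n))$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
Let $u\in(0,\Delta_n]$. Then $\phi_n\tot j(u)=g\tot j(u)$, while the numbers $\phi_n\tot j(u+k\Delta_n)$, $k\ge1$, are nonpositive and sum to $-g\tot j(u)$. Hence $\phi_n\tot j\phi_n\tot l\ge0$ and
\[
g\tot j(u)g\tot l(u)\le\sum_{k\ge0}(\phi_n\tot j\phi_n\tot l)(u+k\Delta_n)\le2g\tot j(u)g\tot l(u).
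\]
Integrating over $u$ proves the first claim. For the second, Young's convolution inequality on $\mathbb Z$ gives
\[
\Big\|\sum_ix_i|e_i\tot j|\Big\|^2=\int_0^{\Delta_n}\sum_{k\in\mathbb Z}\Big(\sum_ix_i|\phi_n\tot j(u+(i-k)\Delta_n)|\Big)^2du\le4I_{jj}(\Delta_n)\sum_ix_i^2.
\]
The third claim holds because $I_{jl}(x)/x$ is non-increasing. Finally, for $\Delta_n<\epsilon/2$,
\[
\int_\epsilon^\infty\phi_n\tot1\phi_n\tot2\,dx\le\sup_{x\ge\epsilon}|\phi_n\tot1(x)|\int_{\epsilon-\Delta_n}^\epsilon g\tot2(x)\,dx=o(\Delta_n),
\]
since $g\tot1$ is uniformly continuous on $[\epsilon/2,\infty)$. As $c(\Delta_n)\ge I_{12}(1)\Delta_n$, this is $o(c(\Delta_n))$.
\end{proof}

Lemmas \ref{lemA} and \ref{kernel} show, on letting $n\to\infty$ and then $\epsilon\to0$, that $\Delta_nA_n(t)/c(\Delta_n)\to\int_0^ta_s\,ds$ uniformly on $[0,T]$, almost surely.

Put $w_n=(nI_{11}(\Delta_n)I_{22}(\Delta_n))^{1/2}$. By Lemma \ref{kernel}, each of $\sqrt n\beta_n\tot1\tau_n\tot2$, $\sqrt n\beta_n\tot1\beta_n\tot2$, $\tau_n\tot1$ and $\tau_n\tot2$ is at most $Cw_n$. Lemma \ref{lemR} and Proposition \ref{propQ} give
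\begin{equation}\label{error}
\sup_{t\le T}|Q_n(t)+R_n(t)|=O_\Prob(w_n),\qquad\sup_{t\le T}|Q_n(t)+R_n(t)|=O(w_n\sqrt{\log n})\quad\text{a.s.}
\end{equation}
Since $nc(\Delta_n)\ge nI_{12}(\Delta_n)=w_n\sqrt{m_n}$, both sufficiency statements follow from \eqref{decomp}.

\subsubsection{Separation of prime sampling frequencies}

\begin{lemma}\label{det}
Let $0=t_0<t_1<\dots<t_M$ and $\epsilon_k\in\{-1,1\}$. Suppose that $f_k\tot j\in L^2(\R)$ vanishes on $(t_k,\infty)$ and equals $g\tot j(t_k-\cdot)$ on $(t_{k-1},t_k)$. Then
\[
\Big\|\sum_{k=1}^M\epsilon_kf_k\tot1\otimes f_k\tot2\Big\|^2\ge M\prod_{k=1}^M\big(I_{11}(t_k-t_{k-1})I_{22}(t_k-t_{k-1})\big)^{1/M}.
\]
\end{lemma}

\begin{proof}
Let $\Gamma_1$ and $\Gamma_2$ be the Gram matrices of $(\epsilon_kf_k\tot1)_k$ and $(f_k\tot2)_k$. The left-hand side equals $\tr(\Gamma_1\Gamma_2)$. By the arithmetic--geometric mean inequality for the eigenvalues of $\Gamma_1^{1/2}\Gamma_2\Gamma_1^{1/2}$, it is at least $M(\det\Gamma_1\det\Gamma_2)^{1/M}$.

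A Gram determinant is the product of the squared distances of each vector from the span of its predecessors. The predecessors of $f_k\tot j$ vanish on $(t_{k-1},t_k)$, so the $k$th squared distance is at least $I_{jj}(t_k-t_{k-1})$.
\end{proof}

For integers $n,N\ge2$ put
\[
K_n=\sum_{i=1}^{n-1}e_{n,i}\tot1\otimes e_{n,i}\tot2,\qquad h_N=I_{11}(1/N)I_{22}(1/N).
\]
By \eqref{norms} and Lemma \ref{kernel},
\begin{equation}\label{upper}
\|K_n\|_\op\le4\sqrt{h_N},\qquad\|K_n\|^2\le16Nh_N,\qquad N\le n\le2N.
\end{equation}

\begin{lemma}\label{sep}
Under Assumption \ref{mono}, $\|K_N\|^2\ge Nh_N/2$. If $n,n'\in[N,2N]$ are distinct primes, then $\|K_n-K_{n'}\|^2\ge(8e)^{-2}Nh_N$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{det} with $t_k=k/N$ and $M=N-1$.

For the second, the points $i/n$, $1\le i<n$, and $i/n'$, $1\le i<n'$, are all distinct. Order them as $t_1<\dots<t_M$, where $M=n+n'-2\ge N$. To the point $i/n$ attach the functions $e_{n,i}\tot j$ and the sign $+1$. To the point $i/n'$ attach $e_{n',i}\tot j$ and the sign $-1$.

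Let $\nu_i\in\{1,\dots,n-1\}$ be the residue of $in'$ modulo $n$. The gap which ends at $i/n$ has length
\[
x_i=\min\Big(\frac1n,\frac{\nu_i}{nn'}\Big)\ge\frac{\nu_i}{4N^2}.
\]
Since $x_i\le1/n$, and likewise for the other grid, Lemma \ref{det} applies. The map $i\mapsto\nu_i$ is a permutation of $\{1,\dots,n-1\}$, so
\[
\prod_{i=1}^{n-1}Nx_i\ge\frac{(n-1)!}{(4N)^{n-1}}\ge\Big(\frac{n-1}{4eN}\Big)^{n-1}\ge(8e)^{-(n-1)}.
\]
The same bound holds with $n$ and $n'$ exchanged. Finally, $I_{jj}(x)\ge NxI_{jj}(1/N)$ for $x\le1/N$, because $I_{jj}(x)/x$ is non-increasing. Lemma \ref{det} now gives $\|K_n-K_{n'}\|^2\ge M(8e)^{-2}h_N$.
\end{proof}

\subsubsection{Necessity}

Let $\sigma\tot1\equiv\sigma\tot2\equiv1$ and $\rho\equiv0$, so that $W\tot2=\tilde W$. Put $S_n=\sum_{i=1}^{n-1}\DD X\tot1\DD X\tot2$. The weak law implies that $S_n/(nc(\Delta_n))\to0$ in probability, and the strong law implies the same almost surely. By Lemma \ref{kernel},
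\begin{equation}\label{cbound}
nc(\Delta_n)\le4NI_{12}(1/N)=4\sqrt{Nh_Nm_N},\qquad N\le n\le2N.
\end{equation}

For $K\in L^2(\R^2)$ let $B(K)=\int K(s,\cdot)\,dW_s\tot1$, a centred Gaussian element of $L^2(\R)$. Conditionally on $W\tot1$, the sequence $(S_n)$ is centred Gaussian with covariances $\langle B(K_n),B(K_{n'})\rangle$. The singular value decomposition of $K$ gives
\[
\E\|B(K)\|^2=\|K\|^2,\qquad\Var\|B(K)\|^2=2\tr\big((K^*K)^2\big)\le2\|K\|_\op^2\|K\|^2.
\]
Chebyshev's inequality, \eqref{upper} and Lemma \ref{sep} show that, for a suitable $c_0$, each of the events
\begin{equation}\label{events}
\|B(K_N)\|^2\ge c_0Nh_N,\qquad\|B(K_n-K_{n'})\|^2\ge c_0Nh_N,\qquad\|B(K_n)\|^2\le32Nh_N
\end{equation}
fails with probability at most $C/N$. Here $n,n'$ are any distinct primes in $[N,2N]$.

\emph{The weak law.} Let $\zeta$ be standard normal. The first event in \eqref{events} and the bound \eqref{cbound} give
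\[
\liminf_{N\to\infty}\Prob\bigg(\frac{|S_N|}{Nc(\Delta_N)}\ge\frac14\sqrt{\frac{c_0}{m_N}}\bigg)\ge\Prob(|\zeta|\ge1)>0.
\]
Hence the weak law fails if $(m_N)$ has a bounded subsequence.

\emph{The strong law.} By Theorem \ref{primes}, for large $N$ we can choose a set $P_N$ of $\lceil N^{1/4}\rceil$ primes in $[N,2N]$. With probability $1-O(N^{-1/2})$, the last two events in \eqref{events} hold for all distinct $n,n'\in P_N$. On this event, which depends only on $W\tot1$, Theorem \ref{sudakov} gives
\[
\E\Big[\max_{n\in P_N}S_n\,\Big|\,W\tot1\Big]\ge2c_1\sqrt{Nh_N\log N},\qquad\Var\Big(\max_{n\in P_N}S_n\,\Big|\,W\tot1\Big)\le32Nh_N.
\]
By Chebyshev's inequality, $\max_{n\in P_N}S_n\ge c_1\sqrt{Nh_N\log N}$ with probability tending to one. Together with \eqref{cbound}, this yields
\[
\Prob\bigg(\max_{N\le n\le2N}\frac{S_n}{nc(\Delta_n)}\ge\frac{c_1}4\sqrt{\frac{\log N}{m_N}}\bigg)\longrightarrow1.
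\]
Under the strong law the maximum tends to zero almost surely, and hence in probability. Therefore $\log N/m_N\to0$, which completes the proof of Theorem \ref{main}.\qed

\subsection{Proof of Theorem \ref{Lp}}

Put $r=1/(p-1)$ and $s=1/(q-1)$. Both lie in $(0,1)$, and $pr=1+r$, $qs=1+s$. Let
\[
\theta=\frac{\max(p,q)}{(p-1)(q-1)}=\max\{s(1+r),\,r(1+s)\}.
\]
The conditions in (i) and (ii) read $\theta\le1$ and $\theta<1$.

\subsubsection{A lower bound for $m_n$}

Multiplying a kernel by a positive constant does not change $m_n$, so we may assume that both kernels are at least one near zero. For large $n$, the functions $f_j(u)=g\tot j(u\Delta_n)$ are then non-increasing and at least one on $(0,1)$. Put
\[
\Lambda=\int_0^1f_1f_2\,du\ge1,\qquad\eta_n=\int_0^{\Delta_n}\big((g\tot1)^p+(g\tot2)^q\big)\,dx\to0.
\]
Then $\int_0^1f_j\le\Lambda$, and both $\int_0^1f_1^p$ and $\int_0^1f_2^q$ lie in $[1,n\eta_n]$. By monotonicity, $\int_0^uf_2\le\Lambda/f_1(u)$. H\"older's inequality, applied to $f_2^2=f_2^{1-s}f_2^{qs}$ and to $f_1^{1+s}=f_1^{1-rs}f_1^{prs}$, gives
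\[
\int_0^uf_2^2\le\Big(\frac{\Lambda}{f_1(u)}\Big)^{1-s}(n\eta_n)^s,\qquad\int_0^1f_1^{1+s}\le\Lambda^{1-rs}(n\eta_n)^{rs}.
\]
Consequently
\[
\iint_{0<v<u<1}f_1(u)^2f_2(v)^2\,dv\,du\le\Lambda^{2-s-rs}(n\eta_n)^{s(1+r)}\le\Lambda^2(n\eta_n)^\theta.
\]
The region $u<v$ is treated by exchanging the two kernels. We obtain
\[
m_n=\frac{n\Lambda^2}{\int_0^1f_1^2\int_0^1f_2^2}\ge\frac12\,n^{1-\theta}\eta_n^{-\theta}.
\]
Thus $m_n\to\infty$ if $\theta\le1$, and $m_n/\log n\to\infty$ if $\theta<1$. Theorem \ref{main} gives both sufficiency statements.

\subsubsection{The counterexample}

Let $\theta\ge1$. By symmetry we may assume that $\theta=s(1+r)$. For $x>0$ define
\[
u_n(x)=n^r\exp(-n^{1+r}x),\qquad v_n(x)=n^\theta\exp(-n^{1+r+\theta}x).
\]
Since $pr=1+r$ and $q\theta=1+r+\theta$, we have $\|u_n\|_{L^p}\le1$ and $\|v_n\|_{L^q}\le1$. Direct integration also gives
\begin{equation}\label{spikes}
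\|u_n\|_{L^1},\ \|v_n\|_{L^1},\ \langle u_n,v_n\rangle\le\frac1n,\qquad\|u_n\|^2=\frac{n^{r-1}}2,\qquad\|v_n\|^2=\frac{n^{\theta-1-r}}2.
\end{equation}
Both squared norms tend to zero, and at least half of each is carried by $(0,1/n)$.

Put $n_0=1$. Recursively choose $n_k>n_{k-1}$ so large that
\[
\|u_{n_k}\|,\ \|v_{n_k}\|\le1/n_{k-1},\qquad\log n_k\ge k\,16^kn_{k-1}^{4\theta},
\]
and set
\[
g\tot1=\sum_{k\ge1}2^{-k}u_{n_k},\qquad g\tot2=\sum_{k\ge1}2^{-k}v_{n_k}.
\]
These kernels are completely monotone on $(0,\infty)$, belong to $L^p$ and $L^q$ respectively, and have $L^2$ norm at most one.

Fix $k$ and let $b_k=n_{k-1}^\theta$. In each series, the terms of index less than $k$ sum to at most $b_k$ pointwise. The sum of the terms of index greater than $k$ has $L^2$ norm at most $1/n_k$. By \eqref{spikes},
\[
I_{12}(1/n_k)\le\frac{b_k^2+2b_k+1+2}{n_k}\le\frac{6b_k^2}{n_k},\qquad I_{11}(1/n_k)I_{22}(1/n_k)\ge16^{-k-1}n_k^{\theta-2}.
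\]
Therefore
\[
m_{n_k}\le576\cdot16^kb_k^4\,n_k^{1-\theta}\le\frac{576}k\,n_k^{1-\theta}\log n_k.
\]
So $m_{n_k}/\log n_k\to0$, and if $\theta>1$ then even $m_{n_k}\to0$. By Theorem \ref{main}, the strong law fails for $\theta\ge1$ and the weak law fails for $\theta>1$.\qed

\subsection{Proof of Theorem \ref{general}}

\emph{Sufficiency.} Let $d_n\to0$. We prove the first line of \eqref{matrix}. The second is the same statement for the pair $(X\tot j,X\tot j)$.

Note that $\pi_n\tot j((d_n,\infty))\le d_n$. For $\epsilon\ge d_n$, the two integrals in Lemma \ref{lemA} are therefore at most $\tau_n\tot1\tau_n\tot2$ and $d_n\tau_n\tot1\tau_n\tot2$. Hence
\[
\sup_{t\le T}\bigg|\frac{\Delta_nA_n(t)}{\tau_n\tot1\tau_n\tot2}-\kappa_n\int_0^ta_s\,ds\bigg|\to0\quad\text{a.s.}
\]
It remains to bound $E_n=\sup_{t\le T}|Q_n(t)+R_n(t)|/(n\tau_n\tot1\tau_n\tot2)$.

Split $\phi_n\tot j$ into its restrictions to $(0,d_n]$ and $(d_n,\infty)$. At any point, at most $nd_n+1$ of the grid translates of the first part are non-zero. The second part has squared norm at most $d_n(\tau_n\tot j)^2$. The Cauchy--Schwarz inequality gives
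\[
\beta_n\tot j\le\tau_n\tot j\big(\sqrt{nd_n+1}+\sqrt{nTd_n}\big)\le C\tau_n\tot j\sqrt{n\bar d_n},\qquad\bar d_n:=d_n+\Delta_n.
\]
By \eqref{gamma}, it follows that $1/(n\tau_n\tot j)\le C\bar d_n^{1/2}$. Lemma \ref{lemR} and Proposition \ref{propQ} now yield
\[
E_n=O_\Prob(\bar d_n^{1/2}),\qquad E_n=O\big((\bar d_n\log n)^{1/2}+\bar d_n\log n\big)\quad\text{a.s.}
\]
This proves sufficiency in (i) and the first case of (ii).

Suppose next that \eqref{corr} holds. Uniformly in $J$,
\[
\frac{\|K_J\|^2}{(n\tau_n\tot1\tau_n\tot2)^2}\le\frac{2T}n\sum_{0\le k<nT}|r_n\tot1(k)r_n\tot2(k)|=o\big((\log n)^{-2}\big).
\]
Lemma \ref{exp} with $D\le H$ and $x=3\log n$, together with the Borel--Cantelli lemma, shows that the contribution of $Q_n$ to $E_n$ vanishes a.s. Also,
\[
\frac{\gamma_j^2}{(n\tau_n\tot j)^2}\le\frac2n\sum_{0\le k<n}|r_n\tot j(k)|=o(1/\log n).
\]
By Lemma \ref{lemR}, the contribution of $R_n$ vanishes a.s.\ as well.

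\emph{Necessity in (i).} Take $\sigma\tot j=1_{(-\infty,0)}$ and fix $\epsilon>0$. By \eqref{matrix}, the variable $V_n=\Delta_n\sum_{i\le n\epsilon}(\DD X\tot j/\tau_n\tot j)^2$ tends to zero in probability. It is the squared norm of a centred Gaussian vector, so $\E V_n^2\le3(\E V_n)^2$. The Paley--Zygmund inequality gives $\Prob(V_n\ge\frac12\E V_n)\ge\frac1{12}$, and hence $\E V_n\to0$. Since
\[
\E V_n=\Delta_n\sum_{1\le i\le n\epsilon}\pi_n\tot j((i\Delta_n,\infty))\ge(\epsilon-\Delta_n)\,\pi_n\tot j((\epsilon,\infty)),
\]
we conclude that $d_n\to0$.\qed

\subsection{Proof of Corollary \ref{feasible}}

We first identify the limit of $\kappa_n$, dropping the superscript $j$. By Theorem \ref{mdt}, $g$ is regularly varying at zero with index $\delta$, and $\int_0^xg^2\sim xg(x)^2/(2\delta+1)$. On each interval $(0,y_0)$, the functions $g(\Delta_ny)/g(\Delta_n)$ thus converge to $y^\delta$ pointwise and with convergence of their $L^2$ norms. Hence they converge in $L^2(0,y_0)$. For $y_0>1$, monotonicity gives
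\[
\int_{y_0}^\infty\frac{\phi_n(\Delta_ny)^2}{g(\Delta_n)^2}\,dy\le\frac{g((y_0-1)\Delta_n)^2}{g(\Delta_n)^2}\longrightarrow(y_0-1)^{2\delta},
\]
which is small for large $y_0$. It follows that $\phi_n(\Delta_n\cdot)/g(\Delta_n)\to\psi_\delta$ in $L^2$. Therefore
\[
\kappa_n\to\kappa(\delta\tot1,\delta\tot2)>0,\qquad n(\tau_n\tot j)^2\sim g\tot j(\Delta_n)^2\|\psi_{\delta\tot j}\|^2.
\]
The strong law for $(X\tot j,X\tot j)$ now gives $\hat\delta_n\tot j\to\delta\tot j$ a.s. The function $\kappa$ is continuous by dominated convergence, so $\hat\kappa_n\to\kappa(\delta\tot1,\delta\tot2)$ a.s.

Let $\ell_n=\lfloor n^{3/4}\rfloor$, and let $\sum_i$ denote the sum over the window which defines $\hat\rho_n(s)$. We use \eqref{decomp} and \eqref{error} with horizon $T+1$, together with $m_n\ge c_2n$ from Example \ref{rv}. Almost surely, uniformly in $s\in[0,T]$,
\[
\frac{\sum_i\DD X\tot1\DD X\tot2}{\ell_nc(\Delta_n)}=\int_0^\infty\Big(\frac1{\ell_n}\sum_ia_{i\Delta_n-x}\Big)\frac{\phi_n\tot1(x)\phi_n\tot2(x)}{c(\Delta_n)}\,dx+O\Big(\frac{\sqrt{n\log n}}{\ell_n}\Big).
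\]
By Lemma \ref{kernel}, the probability densities $\phi_n\tot1\phi_n\tot2/c(\Delta_n)$ concentrate at zero. Since $a$ is bounded, the right-hand side tends to $a_s=\sigma_s\tot1\sigma_s\tot2\rho_s$ at each continuity point $s>0$ of $a$. The same argument applies to the two sums of squares. Hence, almost surely, $\hat\rho_n(s)\to\rho_s$ for almost every $s\in[0,T]$. As $|\hat\rho_n|\le1/\hat\kappa_n$, dominated convergence completes the proof.\qed

\appendix
\section{Background results}\label{A}

The following two inequalities can be found in \citet[Chapters 5 and 13]{BLM13}.

\begin{theorem}[Sudakov's minoration and the variance of a maximum]\label{sudakov}
Let $(\xi_1,\dots,\xi_M)$ be a centred Gaussian vector with $\E(\xi_k-\xi_l)^2\ge\epsilon^2$ for $k\ne l$. Then $\E\max_k\xi_k\ge C^{-1}\epsilon\sqrt{\log M}$ for a universal constant $C$, and $\Var(\max_k\xi_k)\le\max_k\Var\xi_k$.
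\end{theorem}

For the next result see \citet[Section 1.7]{BGT89}.

\begin{theorem}[Monotone density theorem]\label{mdt}
If $f$ is monotone near zero and $F(x)=\int_0^xf$ is regularly varying at zero with index $\alpha>0$, then $xf(x)\sim\alpha F(x)$ as $x\to0^+$.
\end{theorem}

Finally, we use this consequence of the prime number theorem.

\begin{theorem}\label{primes}
The number of primes in $[N,2N]$ is asymptotically equivalent to $N/\log N$.
\end{theorem}

\end{document}
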